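# Linear Programming with $\tilde O(m^{2/5}\log(1/\epsilon))$ Pricing Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear program has far more variables than constraints, the expensive step of a column-based method is the pricing pass $y\mapsto A^\top y$. Hough's algorithm FWLP uses the matrix $A$ only through such passes and through single columns. We ask how many passes any algorithm of this kind needs.

We present a randomized algorithm for Hough's bounded saddle point formulation of a linear program with $m$ equality constraints. It reaches relative primal-dual gap $\epsilon$ with $\tilde O(m^{2/5}\log(1/\epsilon))$ passes, and reads $\tilde O(m^{12/5}\log(1/\epsilon))$ columns. The best earlier high-accuracy count known to us is the $\tilde O(\sqrt m\log(1/\epsilon))$ iterations of interior-point methods. We also prove that every randomized algorithm that reads polynomially many columns in $m$ needs $\Omega(m^{1/3}/\log m)$ passes, on instances of polynomial size and at accuracy $m^{-3}$.

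Both results count accesses to $A$ in exact real arithmetic. We do not claim an improved running time, and the exact exponent remains open.

## 1 Introduction

Consider a linear program in standard form with $m$ constraints and $n\gg m$ variables. The revised Simplex method, column generation and the Frank-Wolfe method FWLP of Hough [1] all approach it in the same way. They price the columns against a dual vector, and then bring a few columns into use. The cost of pricing grows with $n$, while the work on the chosen columns does not.

Hough observed that much of this pricing looks wasteful [1, Section 6.3]. A dual constraint with a large slack cannot soon become the most violated one, so it need not be examined for a while. He proposed this as the main practical advantage of FWLP and left its development to future work. The observation raises a question about linear programming itself: *how many times must the whole matrix be priced?*

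Cutting-plane methods need about $m$ passes, and interior-point methods about $\sqrt m$ iterations. We show that $\sqrt m$ is not the answer. Up to logarithmic factors, the answer lies between $m^{1/3}$ and $m^{2/5}$ when polynomially many columns may be read and computation on stored data is free.

### Outline

Chapters 2 and 3 give the notation and the access model, and Chapter 4 discusses earlier work. Chapter 5 proves the upper bound, Theorem 5.4.2, which holds for all data without any assumption on conditioning or degeneracy. Chapter 6 proves the lower bound, Theorem 6.3.2, which allows arbitrary real pricing vectors and adaptive randomization. Chapter 7 lists what remains open.

## 2 Notation

The $j$th column of $A\in\mathbb R^{m\times n}$ is $a_j$. The all-ones vector is $e$, and $e_i$ is the $i$th unit vector. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_H=(x^\top Hx)^{1/2}$. Logarithms are natural unless a base is shown. The letter $C$ stands for a sufficiently large absolute constant, which may differ between occurrences. The notation $\tilde O$ hides powers of $\log m$, $\log n$, $\log\log(1/\epsilon)$ and $\log(1/\delta)$, where $\delta$ is the failure probability.

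## 3 Background

### 3.1 The saddle point formulation

Following [1], we replace $\min\{c^\top x: Ax=b,\ x\ge0\}$ by

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=c^\top x+y^\top(b-Ax),\tag{3.1}$$

where $\mathcal X=\{x\ge0: e^\top x\le\xi\}$, $\mathcal Y=[-\eta,\eta]^m$ and $\xi,\eta>0$. The primal-dual gap is

$$\rho(x,y)=\max_{\hat y\in\mathcal Y}\mathcal L(x,\hat y)-\min_{\hat x\in\mathcal X}\mathcal L(\hat x,y).$$

Suppose the linear program has an optimal pair with $\xi\ge2\|x^*\|_1$ and $\eta\ge2\|y^*\|_\infty$. Then $\rho$ bounds each of $c^\top x-b^\top y$, $\frac\eta2\|b-Ax\|_1$ and $\frac\xi2\max_j(a_j^\top y-c_j)$; see [2, Lemmas 3 and 4].

Let $L>0$ be a known upper bound on $\max_j(|c_j|+\eta\|a_j\|_1)$, and put $\Gamma=\eta\|b\|_1+2\xi L$. A pair $(x,y)\in\mathcal X\times\mathcal Y$ is an **$\epsilon$-solution** if $\rho(x,y)\le\epsilon\Gamma$.

**Definition 3.1.1.** A **pricing algorithm** is given $m,n,b,c,\xi,\eta,L$. It learns about $A$ through two operations, which it may interleave freely:

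- a **pass** chooses $y\in\mathbb R^m$ and receives $A^\top y$;
- a **read** chooses $j$ and receives $a_j$.

Arithmetic is exact, and computation on data already received is not counted.

An iteration of FWLP is one pass and at most one read.

### 3.2 Standard facts

**Fact 3.2.1** ([19, Chapter 8], [20]). A family of sets of VC dimension $D$ has at most $(N+1)^D$ distinct traces on $N$ points. For $\nu$ independent samples, with probability at least $1-\delta$, the empirical frequency of every set in the family is within $C\sqrt{(D+\log(1/\delta))/\nu}$ of its probability. Halfspaces in $\mathbb R^d$ have $D=d+1$. If membership is decided by the signs of $s$ polynomials of degree at most $\Delta$ in $v$ real parameters, then $D=O(v\log(2s\Delta))$.

**Fact 3.2.2** ([21]). A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume.

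**Fact 3.2.3** (Bernstein's inequality [19, Chapter 2]). Let $a,h$ be fixed vectors, let $\gamma_1,\dots,\gamma_\kappa$ be independent standard Gaussian vectors, and let $0<t\le1$. Except with probability $2\exp(-\kappa t^2/C)$,

$$\Big|\frac1\kappa\sum_i(a^\top\gamma_i)(\gamma_i^\top h)-a^\top h\Big|\le t\|a\|\|h\|.$$

## 4 Literature Review

**First-order methods.** Hough and Vavasis [2] proved an $O(1/\sqrt k)$ rate for a perturbed version of FWLP. Hough [3] later proved convergence of the Frank-Wolfe iteration for monotone variational inequalities. PDLP [4] uses full products with both $A$ and $A^\top$. Problem (3.1) is also known as a box-simplex game, and it can be solved with $O(\epsilon^{-1}\log n)$ products involving $A$ and its entrywise absolute value [5, 6]. For related games the complexity is $\tilde\Theta(\epsilon^{-2/3})$ [7, 8]. These worst-case bounds are polynomial in $1/\epsilon$. The one-sided oracle of Kornowski and Shamir [8] is Definition 3.1.1 with one read per pass. Our model allows many reads per pass, so their lower bounds do not apply to it.

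**High-accuracy methods.** Clarkson's sampling algorithm [9] uses $O(m\log n)$ passes, and cutting-plane methods [10] use $\tilde O(m\log(1/\epsilon))$. The interior-point method of Lee and Sidford [11] takes $\tilde O(\sqrt m\log(1/\epsilon))$ iterations, each of which works with all of $A$. Van den Brand, Lee, Sidford and Song [12] use sketches to detect which slacks have changed. They obtain nearly linear running time for tall dense matrices, in a model where every column may be read. For $\ell_\infty$ regression, Jambulapati, Liu and Sidford [13] need only about $m^{1/3}$ linear solves, at the price of polynomial dependence on $1/\epsilon$.

**Techniques that we borrow.** Optimizing over small balls is the basis of [14], and [15] implements such steps with sketches. Adding a search over the span of earlier directions goes back to Nemirovski. The weights in Algorithm 5.1 follow the Prod update of [16]. Repeatedly covering a fixed fraction of the remaining columns by a uniform sample is in the spirit of [9, 17], and our removal of high-leverage vectors is in the spirit of [18]. The counting argument in Lemma 6.3.1 is adapted from monotonicity testing [22].

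The main new step is the analysis of Algorithm 5.1. It shows that about $\sqrt{m/r}$ steps of radius $r$ suffice in one fixed norm. The norm of an interior-point method changes at every iteration, whereas ours stays fixed long enough for one large sketch to be reused throughout.

## 5 Solving Linear Programs with Few Passes

The algorithm runs in phases, each of which reduces the gap by a constant factor. Pricing $\tilde O(r^2)$ random vectors lets us estimate every slack within distance $r$ of the span of the vectors already priced. Inside this region we read only the columns that might be violated. We will show that $\tilde O(\sqrt{m/r})$ further passes complete the search. Taking $r\approx m^{1/5}$ balances the two counts.

### 5.1 The inequality form

Let $d=m+1$. For $z=(u,\tau)\in[-1,1]^d$, put $y=\eta u$ and $t=2L(1+\tau)$. The dual side of (3.1) is to maximize $b^\top y-\xi t$ subject to $a_j^\top y-t\le c_j$ for all $j$. The objective equals $p^\top z-2\xi L$, where $p=(\eta b,-2\xi L)$.

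Write the $j$th constraint as $\eta a_j^\top u-2L\tau\le c_j+2L$ and divide by $c_j+2L\ge L$. Together with the $2d$ box constraints, this gives $N=n+2d$ inequalities

$$s_j(z):=1-\alpha_j^\top z\ge0,\qquad\|\alpha_j\|\le3.$$

One pass gives $\alpha_j^\top h$ for all $j$. We call this **pricing $h$**.

Let $S$ be a set of constraints that have been read, including the box constraints. For a point $z$ that satisfies all $N$ constraints, define

$$Z=\{z': s_j(z')\ge0\ \ (j\in S),\ \ p^\top z'\ge p^\top z\},\qquad \operatorname{gap}(z,S)=\max_{z'\in Z}p^\top(z'-z).$$

Let $x$ solve (3.1) restricted to the columns in $S$, which requires no further access to $A$. By duality, $\max_{\hat y}\mathcal L(x,\hat y)=\max_Zp^\top z'-2\xi L$. Feasibility of $z$ gives $\min_{\hat x\in\mathcal X}\mathcal L(\hat x,y)\ge p^\top z-2\xi L$. Hence

$$\rho(x,y)\le\operatorname{gap}(z,S).\tag{5.1}$$

Fix $0<\epsilon,\delta\le1/2$ and set

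$$q=\lceil5\log(1/\epsilon)\rceil,\qquad\lambda=\lceil\log_2(Nq/\delta)\rceil,\qquad r=d^{1/5}.$$

The remaining parameters are chosen in the following order, and are rounded up where integers are needed:

$$K=C\lambda,\quad\nu=Cd^2\lambda,\quad\Omega=Cd\lambda,\quad W=80\lambda^2\Omega,\quad T=C\lambda\sqrt{W/r},\quad\kappa=Cr^2\lambda^3.$$

An event holds **with high probability** if it fails with probability at most $2^{-C\lambda}$. The whole algorithm relies on $2^{O(\lambda)}$ such events, so they all hold with probability at least $1-\delta$.

**Definition 5.1.1.** A **state** consists of a point $z$ with all $s_j(z)>0$, a set $S$ as above, a matrix $H\succ0$, and a set $\mathcal A$ of at most $2(\lambda\nu+d)$ vectors of $H$-norm at most $1$, such that

1. $\|\alpha_j\|_{H^{-1}}\le s_j(z)$ for every $j$;
2. $Z-z\subseteq W\operatorname{conv}\mathcal A$.

The initial state has $z=0$, $H=9I$ and $\mathcal A=\{\pm e_i/3\}$, with $S$ equal to the box constraints. Its gap is $\|p\|_1=\Gamma$. Adding constraints to $S$ preserves both conditions.

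At the start of a phase we price $z$, change variables affinely and rescale the constraints, so that $z=0$, $H=I$ and $s_j(0)=1$. We call the result a **normalized state**. In it,

$$\|\alpha_j\|\le1,\qquad\{h:\|h\|\le1,\ p^\top h\ge0\}\subseteq Z\subseteq W\operatorname{conv}\mathcal A.\tag{5.2}$$

### 5.2 Lazy pricing

Approximate slacks cannot settle a constraint that is almost tight, and there may be very many such constraints. We avoid this difficulty by tightening the constraints by different random amounts.

Give each constraint an independent **level** $\ell_j\in\{0,1,\dots\}$ with $\Pr(\ell_j\ge i)=2^{-i}$. Define

$$\theta(i)=\frac34-\frac i{4K},\qquad Q=\{h:\alpha_j^\top h\le\theta(\ell_j)\text{ for all }j\}.$$

**Separation at $h$** means reporting that $h\in Q$, or else returning the violated constraint of highest level, with ties broken by index.

**Lemma 5.2.1.** With high probability, all levels are less than $K$ and the following holds for every $h$. Given estimates of all the numbers $\alpha_j^\top h$ with error at most $1/(8K)$, separation at $h$ can be carried out exactly with $O(d\lambda^2)$ reads.

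*Proof.* The first claim fails with probability at most $N2^{-K}$.

Fix $i$ and condition on the set of constraints of level at least $i$. Each of them has level at least $i+1$ independently with probability $1/2$. Halfspaces cut out at most $(N+1)^{d+1}$ subsets of their vectors $\alpha_j$. So, with high probability, any halfspace that contains no $\alpha_j$ of level at least $i+1$ contains only $O(d\lambda)$ of level $i$.

Scan the levels $i=K-1,\dots,0$. At level $i$, read the constraints whose estimate exceeds $\theta(i)-1/(8K)$. These include every violated constraint of that level. Stop if there is one.

Each constraint read at level $i$ has $\alpha_j^\top h>\theta(i+1)$. Since the scan reached level $i$, no constraint of higher level has this property. Thus each level costs $O(d\lambda)$ reads. $\square$

In particular, all thresholds lie in $[1/2,3/4]$. The answer to a separation query does not depend on the estimates used to find it. This is what allows us to reuse a sketch for adaptively chosen queries.

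### 5.3 Maximizing a concave function

Assume that the state is normalized. Let $f$ be a known concave function, differentiable near $Z/2$. Suppose its values on $Z/2$ vary by at most $F\ge1$, where $\log F=O(\lambda)$.

**Algorithm 5.1** Maximize$(f)$.

1. Draw fresh levels, and price $\kappa$ fresh standard Gaussian vectors. Set $h_0=0$, $V=\{0\}$, $R=\emptyset$, and $\pi(v)=1$ for all $v\in\mathcal A$.
2. For $t=1,\dots,T$:
   - (a) Price $w_t=\sum_v\pi(v)v$ and add it to the subspace $V$. Let $\Pi$ be the orthogonal projection onto $V^\perp$.
   - (b) Starting from the body $\{h\in Z/2:\|\Pi h\|\le r\}$, make $Cd\lambda$ successive cuts through the centroid. If the centroid is outside $Q$, use the normal of the constraint returned by separation, and add that constraint to $R$. Otherwise use the gradient of $f$. Let $h_t$ be the best point among $h_{t-1}$ and the centroids that lie in $Q$.
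   - (c) Put $Q_t=\{h\in Z/2:\alpha_j^\top h\le\theta(\ell_j)\ (j\in R)\}$. Let $g_t$ minimize $r\|g\|+\max_{h\in Q_t}(f(h)-g^\top h)$ over $g\in V^\perp$. If $g_t=0$, leave the loop.
   - (d) Price $h_t$ and $\hat g_t=g_t/\|g_t\|$, and add both to $V$. Multiply each $\pi(v)$ by $1+\hat g_t^\top v/2$.
3. Add $R$ to $S$ and return the last $h_t$.

Step (b) ends early if it meets a point of $Q$ with zero gradient, since that point is optimal.

We begin with the estimate that controls the number of iterations.

**Lemma 5.3.1.** For every $h\in Z$, we have $\sum_t\hat g_t^\top h\le W(2\log|\mathcal A|+\tfrac12)$.

*Proof.* Since $\hat g_t\perp w_t$, step (d) leaves the total weight equal to $|\mathcal A|$. The weights are positive, so $\prod_t(1+\hat g_t^\top v/2)\le|\mathcal A|$ for each $v\in\mathcal A$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain

$$\sum_t\hat g_t^\top v\le2\log|\mathcal A|+\frac12\sum_t(\hat g_t^\top v)^2.$$

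The vectors $\hat g_t$ are orthonormal, so the last sum is at most $1$. The claim follows from (5.2). $\square$

**Lemma 5.3.2.** Algorithm 5.1 makes $O(d^{2/5}\lambda^3)$ passes. With high probability it makes $O(d^{12/5}\lambda^6)$ reads, and its output $\bar h$ and last polytope $\bar Q=Q_t$ satisfy

$$\bar h\in\bar Q,\qquad s_j(\bar h)\ge\tfrac14\ \text{ for all }j,\qquad f(\bar h)\ge\max_{\bar Q}f-\tfrac1{10}.$$

Moreover $\bar Q\supseteq Z'/2$, where $Z'$ is the set $Z$ after step 3.

*Proof.* **Separation.** For a query point $h$ of step (b), the numbers $\alpha_j^\top(h-\Pi h)$ are known exactly, because a spanning set of $V$ has been priced. We estimate $\alpha_j^\top\Pi h$ by Fact 3.2.3.

Consider the ideal run in which every separation query is answered correctly. Its query points are independent of the Gaussian vectors, and they satisfy $\|\Pi h\|\le r$. With high probability, all estimates at all of these points therefore have error at most $1/(8K)$. By Lemma 5.2.1 and induction, the actual run then coincides with the ideal run. It makes at most $\kappa+3T$ passes and $O(Td^2\lambda^3)$ reads, which gives the stated counts.

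Every $h_t$ lies in $Q\cap Z/2$, and the thresholds lie in $[1/2,3/4]$. This proves all the remaining claims except near-optimality.

**One iteration.** Put $\zeta=1/(10T)$. Let $h'$ maximize $f$ over $\{h\in Q_t:\|\Pi h\|\le r\}$. This set contains the half-ball $B=\{h:\|h\|\le1/2,\ p^\top h\ge0\}$. Hence it contains $(1-\zeta/F)h'+(\zeta/F)B$, and on the latter set $f\ge f(h')-\zeta$.

The starting body in step (b) lies in a ball of radius $W$. By Fact 3.2.2, after $O(d\log(WF/\zeta))=O(d\lambda)$ cuts, some point of the small copy of $B$ has been removed. That point satisfies all constraints in $R$, so it was removed by a gradient cut at a centroid in $Q$. Concavity gives $f(h_t)\ge f(h')-\zeta$.

The point $0\in Q_t$ satisfies $\|\Pi h\|\le r$ strictly. By Lagrangian duality, the minimum in step (c) is attained and equals $f(h')$. Therefore

$$f(h)\le f(h_t)+\zeta+g_t^\top h-r\|g_t\|\qquad\text{for all }h\in Q_t.\tag{5.3}$$

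If $g_t=0$, we are done.

**The number of iterations.** Suppose that all $T$ iterations are completed. Let $h^*$ maximize $f$ over $\bar Q$ and put $\Delta_t=f(h^*)-f(h_t)$. Both $h^*$ and $h_{t-1}$ lie in $Q_t$, and $g_t\perp h_{t-1}$. Substituting them in (5.3) gives

$$r\|g_t\|\le\Delta_{t-1}-\Delta_t+\zeta,\qquad g_t^\top h^*\ge\Delta_t-\zeta.\tag{5.4}$$

Assume for a contradiction that $\Delta_T>1/10$. The sequence $\Delta_t$ is nonincreasing, so $\zeta\le\Delta_t/T$. In particular $g_t^\top h^*\ge\Delta_t/2>0$ for every $t$.

Put $\chi=\log(10F)$. The nonnegative numbers $\log(\Delta_{t-1}/\Delta_t)$ sum to at most $\chi$. At least $T/2$ of them are therefore at most $2\chi/T\le1$. For these indices, $\Delta_{t-1}-\Delta_t\le4\chi\Delta_t/T$, and (5.4) yields

$$\hat g_t^\top h^*\ge\frac{r\Delta_t/2}{5\chi\Delta_t/T}=\frac{rT}{10\chi}.$$

Summing and applying Lemma 5.3.1, we obtain

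$$\frac{rT^2}{20\chi}\le W\big(2\log|\mathcal A|+\tfrac12\big).$$

Both $\chi$ and $\log|\mathcal A|$ are $O(\lambda)$, so this contradicts the choice of $T$. $\square$

### 5.4 Restoring the state

One call to Algorithm 5.1 makes progress in the objective. We must then find a new center and a new norm, without letting $W$ grow. We do this by centering with respect to random samples of the constraints.

**Algorithm 5.2** One phase, starting from a normalized state.

1. Let $h^0=\text{Maximize}\big(h\mapsto p^\top h/\operatorname{gap}(0,S)\big)$. Set $J=\{1,\dots,N\}$.
2. For $l=1,2,\dots$, while $J\neq\emptyset$:
   - (a) Draw $j_1,\dots,j_\nu$ independently and uniformly from $J$. Read them and add them to $S$.
   - (b) Let $h^l=\text{Maximize}\big(h\mapsto\sum_i\log s_{j_i}(h)\big)$, and put $v_{l,i}=\alpha_{j_i}/s_{j_i}(h^l)$.
   - (c) Start with $I_l=\{1,\dots,\nu\}$ and maintain
     $$M_l=W^{-2}I+\frac\Omega\nu\sum_{i\in I_l}v_{l,i}v_{l,i}^\top.$$
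     While some $i\in I_l$ has $\|v_{l,i}\|_{M_l^{-1}}>1$, delete one such $i$.
   - (d) Price $h^l$ and $C\lambda$ fresh Gaussian vectors with covariance $M_l^{-1}$. Use the latter to estimate every $\|\alpha_j\|_{M_l^{-1}}$ within a factor of $2$. Remove from $J$ each $j$ whose estimate is at most $2s_j(h^l)$.
3. If step 2 ran $k$ times, set
   $$z^+=\frac12h^0+\frac1{2k}\sum_{l=1}^kh^l,\qquad M=\sum_{l=1}^kM_l,\qquad H^+=64\lambda^2M.$$

In step 1 we may take $F=1$. In step 2(b) the sampled slacks lie in $[1/2,1+W]$ on $Z/2$, so we may take $F=\nu\log(2+2W)$. Thus Lemma 5.3.2 applies to every call. The estimates in step 2(d) are accurate with high probability by Fact 3.2.3.

**Lemma 5.4.1.** With high probability $k\le\lambda$, and there is an explicit set $\mathcal A^+$ such that $(z^+,S,H^+,\mathcal A^+)$ is a state. Its gap is at most $4/5$ of the previous gap.

*Proof.* Let $\bar Z$ be the set $Z$ at the end of step 2, still defined with the inequality $p^\top h\ge0$. Each $h^l$ satisfies this inequality and all $N$ constraints. Hence $z^+\in\bar Z$, and the set $Z^+$ of the new state is contained in $\bar Z$.

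**The gap.** Let $G$ be the old gap and let $\bar G=\max_{\bar Z}p^\top h\le G$. Lemma 5.3.2 gives $p^\top h^0\ge\bar G/2-G/10$. The new gap is therefore

$$\bar G-p^\top z^+\le\tfrac34\bar G+\tfrac1{20}G\le\tfrac45G.$$

**The number of rounds.** Since $h^l\in Z/2$, we have $\|v_{l,i}\|\le2$. Throughout step 2(c), $\det M_l$ therefore lies between $W^{-2d}$ and $(W^{-2}+4\Omega)^d$. A deletion multiplies it by

$$1-\frac\Omega\nu\|v_{l,i}\|^2_{M_l^{-1}}\le\exp(-\Omega/\nu).$$

So the number of deletions is at most $(\nu d/\Omega)\log(1+4\Omega W^2)\le\nu/10$, by the choice of $\Omega$.

Thus at least $90\%$ of the sample satisfies $\alpha_j^\top M_l^{-1}\alpha_j\le(1-\alpha_j^\top h^l)^2$. Inequalities of this form are halfspaces in the variables $(\alpha_j\alpha_j^\top,\alpha_j)$, so they have VC dimension $O(d^2)$. By Fact 3.2.1, at least $80\%$ of $J$ satisfies the inequality. All these indices are removed in step 2(d). It follows that $k\le\lambda$.

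**Condition 1.** If $j$ is removed in round $l$, then $\|\alpha_j\|_{M_l^{-1}}\le4s_j(h^l)$. The slacks are affine and positive at every $h^l$. Hence

$$\|\alpha_j\|_{(H^+)^{-1}}\le\frac{4s_j(h^l)}{8\lambda}\le s_j(z^+).$$

**Condition 2.** Fix a round $l$, and let $h^\circ$ be the exact maximizer over the polytope $\bar Q$ of that round. First-order optimality gives

$$\sum_i\frac{s_{j_i}(h)}{s_{j_i}(h^\circ)}\le\nu\qquad\text{for all }h\in\bar Q.$$

The ratios $\varrho_i=s_{j_i}(h^l)/s_{j_i}(h^\circ)$ therefore satisfy $\sum_i(\varrho_i-1-\log\varrho_i)\le1/10$. The summands are nonnegative, and this forces $\varrho_i\ge1/2$ for every $i$. If $h\in\bar Z$, then $h/2\in\bar Q$ and $0\le s_{j_i}(h)\le2s_{j_i}(h/2)$. Consequently

$$\sum_i\frac{s_{j_i}(h)}{s_{j_i}(h^l)}\le4\nu\qquad\text{for all }h\in\bar Z.\tag{5.5}$$

Now let $h\in Z^+$ and $x=h-z^+$. Applying (5.5) to $h$ and to $z^+$ gives $\sum_i|v_{l,i}^\top x|\le8\nu$ for each $l$. Expanding $x=M^{-1}Mx$, we find

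$$x=kW^{-2}M^{-1}x+\frac\Omega\nu\sum_l\sum_{i\in I_l}(v_{l,i}^\top x)\,M^{-1}v_{l,i}.$$

Each $M^{-1}v_{l,i}$ has $M$-norm at most $1$, because $M\succeq M_l$. The coefficients of these vectors have total absolute value at most $8\lambda\Omega$.

The first term has $M$-norm at most $\sqrt k\,\|x\|/W\le2\sqrt\lambda$, because $M\succeq kW^{-2}I$. Its coefficients in an $M$-orthonormal basis therefore have total absolute value at most $2\sqrt{\lambda d}\le2\lambda\Omega$.

Let $\mathcal A^+$ consist of this basis, the vectors $M^{-1}v_{l,i}$ with $i\in I_l$, and their negatives, all divided by $8\lambda$. Its members have $H^+$-norm at most $1$, and $x\in80\lambda^2\Omega\operatorname{conv}\mathcal A^+=W\operatorname{conv}\mathcal A^+$. $\square$

**Theorem 5.4.2.** Let $0<\epsilon,\delta\le1/2$, and let $\lambda=O\big(\log((m+n)\log(1/\epsilon)/\delta)\big)$ be as in Section 5.1. There is a randomized pricing algorithm which, on every instance of (3.1), returns an $\epsilon$-solution with probability at least $1-\delta$, using

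$$O\big(m^{2/5}\lambda^4\log(1/\epsilon)\big)\text{ passes}\qquad\text{and}\qquad O\big(m^{12/5}\lambda^7\log(1/\epsilon)\big)\text{ reads}.$$

*Proof.* Run $q$ phases from the initial state, and stop if either budget is exceeded. By Lemma 5.4.1, the final gap is at most $(4/5)^q\Gamma\le\epsilon\Gamma$. Inequality (5.1) then gives an $\epsilon$-solution. A phase makes at most $\lambda+1$ calls to Algorithm 5.1, together with $O(\lambda^2)$ other passes and at most $\lambda\nu$ other reads. The counts follow from Lemma 5.3.2. $\square$

## 6 A Lower Bound on the Number of Passes

Our hard instances hide a long path among the rows of $A$. Each edge of the path is recorded in a few columns, where it is concealed by sparse nonnegative noise. We show that passes uncover few edges, and that an algorithm must uncover the edges of the path almost in order.

### 6.1 The instances

Fix an integer $\gamma\ge1$. Let $m$ be large, and let $c_\gamma>0$ be a small constant. Set

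$$n_0=m^{\gamma+30},\quad\Lambda=\lceil4\log(mn_0)\rceil,\quad\sigma=\Lambda^{-1/2},\quad T=\Big\lfloor\frac{c_\gamma m^{1/3}}{\log m}\Big\rfloor,\quad k=\Big\lfloor\frac T{100}\Big\rfloor.$$

Put $\beta=1/(12(T+1)^2)$ and define $\beta_0$ by $(1-\beta_0)^\Lambda=1-\beta$. Then $\beta_0\ge\beta/\Lambda$.

Let $M$ be the largest even integer with $(T+1)M\le m$. Arrange $(T+1)M$ of the rows in layers $0,\dots,T$, each of size $M$. Fix a start row $u_0$ in layer $0$, and designate half of layer $T$ as sinks. Join consecutive layers by independent uniform perfect matchings. The resulting graph $\mathcal G$ consists of $M$ disjoint paths. We call the path $u_0,\dots,u_T$ the **main path**.

Let $S_1,\dots,S_{n_0}$ be the sets of rows provided by Lemma 6.2.2 below. The vector $X_j$ has independent $N(1,\sigma^2)$ entries on $S_j$ and is zero elsewhere. The columns of $A$ are as follows.

- There are $n_0$ **hidden columns** $X_j-3\beta e$, each of cost $1$.
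- For each edge $(u,u')$ of $\mathcal G$, directed away from layer $0$, we add $e_{u'}-e_u$ to $m^2$ of the hidden columns. The columns so **marked** are chosen uniformly, with no column marked twice.
- There is a column $e_i$ for every row $i$, and a column $-e_u$ for every sink $u$, all of cost $0$.

Finally, $b=-e_{u_0}$, $\xi=3m$, $\eta=m$ and $L=4m^2$.

With probability $1-o(1)$, all entries of all $X_j$ lie in $[0,2]$. In that case $L$ is a valid bound and $\Gamma\le25m^3$. The sets $S_j$ will be chosen so that each row lies in at most $1.1\beta n_0$ of them.

**Lemma 6.1.1.** With probability $1-o(1)$, the value of (3.1) is at most $T$ if $u_T$ is a sink, and at least $4T$ if it is not.

*Proof.* Suppose $u_T$ is a sink. Put weight $m^{-2}$ on each of the $Tm^2$ columns marked by the main path, and weight $1$ on the column $-e_{u_T}$. Then

$$Ax=b+\sum_jx_jX_j-3\beta Te.$$

By Hoeffding's inequality, with probability $1-o(1)$ each row lies in at most a fraction $1.5\beta$ of the chosen supports. Then $\sum_jx_jX_j\le3\beta Te$. Columns $e_i$ of total weight at most $3\beta Tm\le m$ complete $x$ to a point of $\mathcal X$ with $Ax=b$ and cost $T$.

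Suppose $u_T$ is not a sink. Let $y$ equal $-4(T+1)$ on the main path and $0$ elsewhere. Every edge has both ends or neither end on the main path, so the marks contribute nothing to $a_j^\top y$. Since $X_j\ge0$, every hidden column has $a_j^\top y\le12\beta(T+1)^2=1$. The other columns have $a_j^\top y\le0$. Thus $y\in\mathcal Y$ is dual feasible, and $b^\top y=4(T+1)$. $\square$

### 6.2 What the passes can reveal

Let $Y$ be a matrix with at most $k$ rows, which we think of as the pricing vectors used so far. A set $S\subseteq\{1,\dots,m\}$ **masks** the index $i$ if $Ye_i=Yw$ for some $w$ supported on $S$ with $\|w\|\le\sigma/2$.

Consider a random set that contains each index independently with probability $\beta_0$. We say that row $i$ of $A$ is **exposed** by $Y$ if this set fails to mask $i$ with probability greater than $1/2$. Further passes only make masking harder, so an exposed row stays exposed.

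**Lemma 6.2.1.** At most $2(T+1)^3\Lambda^2$ rows are exposed by $Y$.

*Proof.* Let $Y_S$ consist of the columns of $Y$ indexed by the random set $S$. For $i\in S$, let $\mu$ be the least value of $\|w\|^2$ over vectors $w$ supported on $S\setminus\{i\}$ with $Yw=Ye_i$. The leverage score of $i$ in $Y_S$ is $\mu/(1+\mu)$, or $1$ if there is no such $w$. If $S\setminus\{i\}$ fails to mask $i$, this score exceeds $\sigma^2/8$.

The scores sum to at most $k$, so at most $8k\Lambda$ indices $i\in S$ fail in this way. An exposed index belongs to $S$ and fails with probability at least $\beta_0/2$. Taking expectations, the number of exposed rows is at most $16k\Lambda/\beta_0\le16k\Lambda^2/\beta\le2(T+1)^3\Lambda^2$. $\square$

**Lemma 6.2.2.** There are sets $S_1,\dots,S_{n_0}$ with the following two properties. Each index lies in at most $1.1\beta n_0$ of them. For every $Y$ and every unexposed $i$, the fraction of them that fail to mask $i$ is $O(m^{-10})$.

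*Proof.* Let each $S_j$ be the union of $\Lambda$ independent random sets of density $\beta_0$. It then has density $\beta$, and the first property holds with probability $1-o(1)$. For fixed $Y$ and unexposed $i$, the set $S_j$ fails to mask $i$ with probability at most $2^{-\Lambda}$.

A set $S$ masks $i$ exactly when

$$\tfrac{\sigma^2}4Y_SY_S^\top-Ye_ie_i^\top Y^\top\succeq0.$$

This is decided by the signs of the coefficients of the characteristic polynomial. There are at most $k$ of them, and each has degree at most $2k$ in the entries of $Y$. For each $i$, these events therefore form a family of VC dimension $O(km\log m)$ as $Y$ varies. By Fact 3.2.1, with probability $1-o(1)$ all their empirical frequencies are within $m^{-10}$ of their probabilities. $\square$

Fix a deterministic algorithm that makes at most $k$ passes and $m^\gamma$ reads. For a set $U$ of rows, the **transcript stopped at $U$** records the interaction until a pricing vector first causes a row of $U$ to be exposed. It includes that vector but not the response to it. If no row of $U$ is ever exposed, it is the full transcript.

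**Lemma 6.2.3.** Fix two rows $u,u'$, and fix any marks on at most $m^3$ hidden columns. Add $v=e_{u'}-e_u$ to one further unmarked column, chosen uniformly. This changes the law of the transcript stopped at $\{u,u'\}$ by $O(m^{-5})$ in total variation.

*Proof.* Condition on the marked columns, and let $J$ index the other hidden columns. For $j\in J$, write the entries of $X_j$ on $S_j$ as $e+\sigma g_j$, with $g_j$ standard Gaussian. Let $P_0$ be the law without the new mark, and let $P_j$ be the law with the new mark on column $j$.

Call $j$ **lost** once it is read, or once $S_j$ fails to mask $u$ or $u'$ for the answered passes. These passes expose neither $u$ nor $u'$. By Lemma 6.2.2 and the limit on reads, the fraction of $J$ that is lost is always at most some $\phi=O(m^{-10})$.

While $j$ is not lost, let $w_j$ be the shortest vector supported on $S_j$ with $Yw_j=Yv/\sigma$, where $Y$ lists the answered passes. Then $\|w_j\|\le1$. Put

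$$R_j=\exp\big(w_j^\top g_j-\|w_j\|^2/2\big),$$

and freeze $R_j$ just before $j$ is lost. Adding $v$ has the same effect on the responses as shifting $g_j$ by $w_j$. So $R_j=dP_j/dP_0$ on transcripts in which $j$ is not lost.

At each pass, the increment of $w_j$ is orthogonal to the earlier pricing vectors restricted to $S_j$. Given the past, the components of the unread $g_j$ in such directions are independent standard Gaussians under $P_0$. Hence $R_j$, $R_jR_{j'}$ for $j\ne j'$, and $R_j^2\exp(-\|w_j\|^2)$ are all martingales. At the end of the stopped transcript, this gives

$$\mathbb E_0R_j=1,\qquad\mathbb E_0R_jR_{j'}=1,\qquad\mathbb E_0R_j^2\le3.$$

For any event $\mathcal E$ of the stopped transcript, two applications of the Cauchy-Schwarz inequality now give

$$\frac1{|J|}\sum_jP_j(\mathcal E)\ge\mathbb E_0\Big[\mathbf 1_{\mathcal E}\frac1{|J|}\sum_{j\text{ not lost}}R_j\Big]\ge P_0(\mathcal E)-\sqrt{2/|J|}-\sqrt{3\phi}.\qquad\square$$

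### 6.3 Following the main path

Two paths have **opposite types** if exactly one of them ends in a sink. Given $\mathcal G$, choose a **companion path** $u'_0,\dots,u'_T$ uniformly among the $M/2$ paths whose type is opposite to that of the main path.

The **swap at $l$** replaces the $l$th edges of these two paths by $(u_{l-1},u'_l)$ and $(u'_{l-1},u_l)$. The new companion is the path that starts at $u'_0$. The swap is an involution on pairs consisting of a graph and a companion, so it preserves their uniform distribution. It also changes the type of the main path.

A swap removes $2m^2$ marks and adds $2m^2$ marks. Apply Lemma 6.2.3 to one mark at a time. It follows that we can couple the runs before and after the swap so that, except with probability $\delta_1=O(m^{-3})$,

$$\text{their transcripts stopped at }\{u_{l-1},u_l,u'_{l-1},u'_l\}\text{ agree}.\tag{6.1}$$

Let $\tau_l\in\{1,\dots,k,\infty\}$ be the first pass at which $u_{l-1}$ or $u_l$ is exposed. Define $\tau'_l$ in the same way for the companion, and put $\psi_l=\Pr(\tau'_l<\infty)$. Given $\mathcal G$, the companion is independent of the run. Hence Lemma 6.2.1 gives

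$$\sum_{l=1}^T\psi_l\le\frac{8(T+1)^3\Lambda^2}M=O\Big(\frac{c_\gamma^3\gamma^2T}{\log m}\Big)\le\frac T{1000(1+\log T)},\tag{6.2}$$

provided $c_\gamma$ is small enough.

**Lemma 6.3.1.** For large $m$, there is an $l$ with $\Pr(\tau_l=\tau'_l=\infty)\ge0.98$.

*Proof.* Call a pair $l<l'$ **inverted** if $\tau_{l'}$ is finite and $\tau_{l'}\le\tau_l$.

Suppose the pair is inverted, $\tau'_l=\infty$, and (6.1) holds for the swap at $l$. Then both runs use the same pricing vectors up to and including pass $\tau_{l'}$. So the swapped run also exposes $u_{l'-1}$ or $u_{l'}$. After the swap, these two rows lie on the companion. Since the swap preserves the distribution,

$$\Pr(l<l'\text{ is inverted})\le\psi_l+\psi_{l'}+\delta_1.$$

Give an inverted pair the weight $1/(l'-l)$, and let $I$ be the total weight. By (6.2), $\mathbb EI\le T/500+o(T)$.

Call $l$ **light** if the inverted pairs containing it have total weight less than $1/2$. At most $4I$ indices are not light. If $l<l'$ is inverted, then every index between them forms an inverted pair with $l$ or with $l'$. The weights at $l$ and $l'$ then add up to more than $1$, so the two indices cannot both be light.

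It follows that the finite values of $\tau_l$ at light indices are strictly increasing, so there are at most $k$ of them. Therefore

$$\sum_l\Pr(\tau_l<\infty)\le k+4\,\mathbb EI\le(0.018+o(1))T.$$

Adding (6.2) and averaging over $l$ proves the lemma. $\square$

**Theorem 6.3.2.** For every integer $\gamma\ge1$ there is a constant $c'_\gamma>0$ such that the following holds for all large $m$. Consider any randomized pricing algorithm that makes at most $c'_\gamma m^{1/3}/\log m$ passes and at most $m^\gamma$ reads. There is an instance of (3.1), with $m$ constraints and $O(m^{\gamma+30})$ variables, on which it returns an $m^{-3}$-solution with probability less than $3/5$.

*Proof.* Choose $c'_\gamma$ so that the algorithm makes at most $k-1$ passes. Enforce both budgets on all inputs, and fix the random choices of the algorithm.

After it returns $(x,y)$, use one more pass to compute $\min_{\hat x\in\mathcal X}\mathcal L(\hat x,y)$. Declare that $u_T$ is a sink if this number is at most $2T$. For an $m^{-3}$-solution, the number is within $m^{-3}\Gamma\le25$ of the value of (3.1). By Lemma 6.1.1, outside an event of probability $o(1)$, the declaration is correct whenever $(x,y)$ is such a solution.

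Now apply the swap at the index $l$ of Lemma 6.3.1. By (6.1), the two runs have the same full transcript with probability at least $0.97$. In that case one of the two declarations is wrong. The two runs have the same distribution, so the declaration is correct with probability at most $0.515$.

Average over the random choices of the algorithm, and condition on the event that $L$ is a valid bound. The success probability is at most $0.515+o(1)$, so some valid instance has success probability less than $3/5$. $\square$

## 7 Conclusions and Future Work

FWLP was motivated by the idea that a linear programming method should examine a column only when that column might matter. We have shown that this idea takes the worst-case number of pricing passes polynomially below $\sqrt m$, while keeping logarithmic dependence on the accuracy. We have also shown that a polynomial number of passes is unavoidable when only polynomially many columns may be read.

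Several questions remain. The first is the exact exponent, which lies between $1/3$ and $2/5$. The second is efficiency: our algorithm stores the results of many passes and scans them at every separation query, so fewer passes do not yet mean less arithmetic. Finally, Theorem 6.3.2 does not cover algorithms that also form dense products $Ax$, or that price a subset of the columns at a proportionally smaller cost.

## References

[1] M. Hough. *Solving Saddle Point Formulations of Linear Programs with Frank-Wolfe*. Master's thesis, University of Waterloo, 2023.

[2] M. Hough and S.A. Vavasis. A primal-dual Frank-Wolfe algorithm for linear programming, 2024. arXiv:2402.18514.

[3] M. Hough. Convergence of the Frank-Wolfe algorithm for monotone variational inequalities, 2026. arXiv:2603.12104.

[4] D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue, and W. Schudy. Practical large-scale linear programming using primal-dual hybrid gradient. In *NeurIPS*, 2021.

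[5] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In *STOC*, 2017.

[6] A. Jambulapati and K. Tian. Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations, 2023. arXiv:2303.15627.

[7] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity, 2026. arXiv:2601.02347.

[8] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

[9] K.L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

[10] P.M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.

[11] Y.T. Lee and A. Sidford. Path finding methods for linear programming. In *FOCS*, 2014.

[12] J. van den Brand, Y.T. Lee, A. Sidford, and Z. Song. Solving tall dense linear programs in nearly linear time. In *STOC*, 2020.

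[13] A. Jambulapati, Y.P. Liu, and A. Sidford. Improved iteration complexities for overconstrained $p$-norm regression. In *STOC*, 2022.

[14] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In *NeurIPS*, 2020.

[15] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions, 2023. arXiv:2311.10886.

[16] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

[17] M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

[18] J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 68(2):335–373, 2004.

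[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] P.W. Goldberg and M.R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[21] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.

[22] F. Ergün, S. Kannan, R. Kumar, R. Rubinfeld, and M. Viswanathan. Spot-checkers. *Journal of Computer and System Sciences*, 60(3):717–751, 2000.
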